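\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\mcrlb}{\mathrm{MCRLB}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sinc}{\operatorname{sinc}}

\begin{document}
\title{On the Attainable Accuracy of Harmonic Estimators\\ for Inharmonic Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine the large-sample mean squared error of the harmonic
maximum likelihood pitch estimator when the signal is inharmonic. Up to a factor
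$1+o(1)$, it equals the misspecified Cram\'er-Rao lower bound plus an explicit
term caused by jumps to rational multiples of the pitch. Under non-degeneracy
conditions that allow both vanishing and fixed inharmonicity, this gives a
necessary and sufficient condition for the bound to be attained. For $N$
samples, the threshold lies where an explicit energy margin equals $6\log N$.
Below it, we prove a polynomially larger lower bound that does not require
unbiasedness and whose exponent is attained. For generic fixed inharmonicity
and a search range containing such a multiple, the estimator does not converge
to the pseudo-true pitch. We also give a finite-sample closed form of the
misspecified bound, with an error that is uniform in the inharmonicity and of
optimal order in $N$.
\end{abstract}

\section{Introduction}
Sums of harmonically related sinusoids are the standard description of voiced
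speech and of many musical sounds, and most pitch estimators are built on this
description \cite{CJ09}. Physical sources follow it only approximately, a
well-known example being the stiff string \cite{Fletcher}. Elvander, Ding, and
Jakobsson \cite{EDJ19} treated this mismatch as a problem of misspecified
estimation \cite{FGGR17,RH15}. Their main result is a large-sample expression
for the misspecified Cram\'er-Rao lower bound (MCRLB) on the pseudo-true pitch,
written in terms of all the pseudo-true parameters. In their simulations, the
harmonic maximum likelihood estimator (MLE) reaches the bound. Elvander and
Jakobsson \cite{EJ20} later stated the expression with an $O(N^{-4})$
remainder. They also observed that the pseudo-true pitch becomes ambiguous for
long signals, since the strongest partial may be matched with any harmonic.
Both works appeal to the general theory of misspecified models for the
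convergence of the MLE. That theory has recently been revisited by Khatib et
al.\ \cite{KHTR26}, who show that unbiasedness alone does not make the MCRLB a
valid bound and identify local conditions that do.

Local conditions say nothing about large errors. These have been studied for a
single tone \cite{RB74,QK94} and for perfectly harmonic signals, where outliers
occur near rational multiples of the pitch \cite{WJAK94}. Approximating the
mean squared error (MSE) by a local term plus an outlier term is known as the
method of interval errors \cite{Athley05,Richmond06}, and Bayesian large-error
bounds under misspecification are given in \cite{GCV15}. We are not aware of a
result that determines the MSE of the harmonic MLE for inharmonic signals. That
is, when does the bound of \cite{EDJ19} describe the estimator, and what
replaces it when it does not?

This work answers both questions. We first give a finite-sample version of the
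closed form of \cite{EDJ19,EJ20} (Theorem~\ref{th:finite}). Our main result is
an asymptotically exact expression for the MSE (Theorem~\ref{th:mse}). It has
the two-term form of the method of interval errors, and it yields a sharp
criterion for attaining the MCRLB. We then show that the second term is
unavoidable, to exponential order, for every estimator that is consistent
wherever the MLE is (Theorem~\ref{th:lower}). Finally, we work out the
consequences for the stiff string.

\section{Signal model and harmonic fit}
Let $z(\nu)\in\C^N$ have entries $e^{i\nu(t-(N-1)/2)}$, $t=0,\dots,N-1$. We
observe
\begin{equation}\label{eq:model}
 y=x+e,\qquad x=\sum_{k=1}^K a_k z(\nu_k),
\end{equation}
where $N>K\ge2$, $r_k=|a_k|>0$, and $e$ is circular white Gaussian noise of
variance $\sigma^2$. This is the model of \cite{EDJ19}, with the phases
referred to the middle of the record. We write $[K]=\{1,\dots,K\}$. The space
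$\C^N$ carries the inner product $\ip{f}{g}=N^{-1}\sum_t f_t\bar g_t$,
coefficient vectors carry the Euclidean one, and $*$ denotes the corresponding
adjoint.

The harmonic model takes the mean of $y$ to be $Z(\omega)\alpha$, where
$Z(\omega)=[z(\omega)\ \cdots\ z(K\omega)]$, $\alpha\in\C^K$, and $\omega$ lies
in a compact search interval $\Omega\subset(0,2\pi/K)$. Let $P(\omega)$ be the
orthogonal projector onto the range of $Z(\omega)$, and let
$J(\omega;y)=\|P(\omega)y\|^2$. A dot denotes the scaled derivative
$(2/N)\,d/d\omega$.

With $\tau_t=(2t-N+1)/N$, define the Dirichlet kernel and its curvature,
\[
 s(v)=\frac1N\sum_{t=0}^{N-1}e^{-iv\tau_t}=\frac{\sin v}{N\sin(v/N)},
 \qquad m_2=-s''(0)=\frac{N^2-1}{3N^2}.
\]
The detuning of partial $k$ is $v_k=v_k(\omega)=N(k\omega-\nu_k)/2$. Our results
are expressed through $\rho^2=\sum_k k^2r_k^2$ and the functions
\begin{align}
 H(\omega)&=\sum_{k=1}^K r_k^2s(v_k)^2,\notag\\
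 \Phi(\omega)&=\sum_{k=1}^K k^2r_k^2\big(m_2s(v_k)^2+s'(v_k)^2\big),
   \label{eq:Phi}\\
 \Psi(\omega)&=-\sum_{k=1}^K k^2r_k^2\big(s(v_k)s''(v_k)+s'(v_k)^2\big)
   =-\tfrac12\ddot H(\omega).\label{eq:Psi}
\end{align}
These involve only the true amplitudes and frequencies, and not the phases.

\section{Pseudo-true pitch and performance bounds}
For Gaussian noise, the Kullback-Leibler approximation of \eqref{eq:model} is
the least squares one \cite[Prop.~1]{EDJ19}. Eliminating $\alpha$ gives the
following.

\begin{definition}[Pseudo-true pitch and harmonic MLE]
The pseudo-true pitch $\omega_0=\omega_0(x)$ maximizes $J(\cdot\,;x)$ over
$\Omega$, and the harmonic MLE $\hat\omega$ maximizes $J(\cdot\,;y)$ over
$\Omega$. Ties are broken by any fixed measurable rule.
\end{definition}

As in \cite[Prop.~2]{EJ20}, $\mcrlb(\omega_0)$ denotes the frequency entry of
$A^{-1}FA^{-1}$. Here, $A$ is the expected Hessian of the harmonic
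log-likelihood and $F$ is the covariance of its score, both at the pseudo-true
parameter.

\begin{proposition}[Exact MCRLB]\label{prop:exact}
If $\omega_0$ is interior to $\Omega$ and $\ddot J(\omega_0;x)\ne0$, then
\[
 \mcrlb(\omega_0)=\frac{8\sigma^2}{N^3}\,
 \frac{\|\dot P(\omega_0)x\|^2}{\ddot J(\omega_0;x)^2}.
\]
\end{proposition}
\begin{proof}
Consider $\|x-Z(\omega)\alpha\|^2$ as a function of $\omega$ and the real and
imaginary parts of $\alpha$. Up to one common factor, $A$ is its Hessian and
the score is the change in its gradient when $x$ is replaced by $x+e$. The
Hessian is invertible, as its $\alpha$-block is positive definite and the Schur
complement is a non-zero multiple of $\ddot J$. By the implicit function
theorem, $A^{-1}FA^{-1}$ is therefore the covariance of the differential of the
stationary point with respect to $x$, evaluated in the direction $e$.
Differentiating $\dot J=\ip{\dot Px}{x}=0$ shows that the frequency component
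of this differential is $-4\re\ip{e}{\dot Px}/(N\ddot J)$. Finally,
$\re\ip{e}{f}$ has variance $\sigma^2\|f\|^2/(2N)$.
\end{proof}

\begin{theorem}[Finite-sample MCRLB]\label{th:finite}
In the setting of Proposition~\ref{prop:exact}, suppose that
$|\nu_k-k\omega_0|\le\omega_0/2$ for all $k$, and that
\[
 \varepsilon:=\frac{24}{N\omega_0}\,\frac{K\|a\|}{\rho}\le\frac1{50}.
\]
Then $|\dot H(\omega_0)|\le8\varepsilon\rho^2/K$ and, for some
$\theta_1,\theta_2\in[-1,1]$,
\begin{equation}\label{eq:finite}
 \mcrlb(\omega_0)=\frac{2\sigma^2}{N^3}\,
 \frac{\Phi(\omega_0)+6\theta_1\varepsilon\rho^2}
      {\big(\Psi(\omega_0)+9\theta_2\varepsilon\rho^2\big)^2}.
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:finite}. \end{proof}

\begin{remark}
The two parts of $\Phi$ correspond to the terms $C$ and $E$ of
\cite[Prop.~2]{EDJ19}, with the pseudo-true amplitudes and phases eliminated.
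What \eqref{eq:finite} adds is an error bound that holds however many Fourier
bins separate a partial from its harmonic. It depends on $K$ only through
$K\|a\|/\rho$, which is below $\sqrt3$ for a flat spectrum. The constants are
conservative, but no phase-free formula improves on the order $1/N$. Indeed,
for $K=2$ and $\nu_k=k\omega_0$, equations \eqref{eq:num} and \eqref{eq:den}
below give
\[
 -\tfrac12\ddot J=\|\dot Px\|^2=m_2\rho^2
 +4\re(a_1\bar a_2)\frac{\sin(N\omega_0/2)}{N\sin(\omega_0/2)}+O(N^{-2}).
\]
\end{remark}

\begin{remark}\label{rem:cs}
The quantity $-(ss''+s'^2)$ is the average over $t$ of
$\tau_t(s\tau_t\cos v\tau_t+s'\sin v\tau_t)$. By the Cauchy-Schwarz inequality,
its square is at most $m_2(m_2s^2+s'^2)$, and hence $\Psi^2\le m_2\rho^2\Phi$.
The leading term of \eqref{eq:finite} is thus never below
$6\sigma^2/(N(N^2-1)\rho^2)$, its value for a perfectly harmonic signal.
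\end{remark}

We now turn to the estimator. Let $N\to\infty$ with $K$, $\sigma$, and $\Omega$
fixed. The amplitudes and frequencies may depend on $N$, with $a_k$ bounded and
$\nu_k\to\bar\nu_k$. Let $w=w_N$ maximize $H$ over $\Omega$. From here on,
$v_k=v_k(w)$, and
\[
 V=\frac{2\sigma^2\Phi(w)}{N^3\Psi(w)^2},\qquad
 \lambda_k=\frac{\sqrt N}{\sigma}\,a_ks(v_k).
\]
We make three non-degeneracy assumptions.
\begin{itemize}
\item[(A1)] For all $j,j',k,l\in[K]$: $\bar\nu_k/k\in\Omega$; $\bar\nu_k/j$ is
not an endpoint of $\Omega$; and $\bar\nu_k/j=\bar\nu_l/j'$ only if $k/j=l/j'$.
\item[(A2)] $w\to\bar w$, and
$H(\omega)\le H(w)-c\min\{1,N^2(\omega-w)^2\}$ on $\Omega$, for some $c>0$ and
all large $N$.
\item[(A3)] $\big(|\lambda_k|^2+(1+|v_k|)/r_k\big)/\log N\to\infty$ for every
$k\in[K]$.
\end{itemize}
The last part of (A1) excludes accidental rational relations, and is automatic
when the inharmonicity tends to zero. Assumption (A2) says that $H$ has a
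single, non-flat, highest peak. It is not imposed on $J$, which may have
several peaks of nearly equal height. For fixed amplitudes, (A3) fails only if
a partial lies within $O(\log N)$ bins of its harmonic and also almost exactly
on a zero of the kernel. All three are verified for the stiff string in
Section~\ref{sec:string}.

The pitches that compete with $w$ are $qw$, for $q$ in the finite set
\[
 \Q=\{k/j:\ j,k\in[K],\ \bar\nu_k=k\bar w,\ k\bar w/j\in\Omega\},
\]
which contains $1$. Candidate $q$ has its harmonics at $bw$, for
$b\in B_q=\{q,2q,\dots,Kq\}$. Let $B=\bigcup_{q\in\Q}B_q$, and put
$\lambda_b=0$ for $b\in B\setminus[K]$. Let $\zeta_b$, $b\in B$, be independent
circular Gaussian variables with means $\lambda_b$ and unit variance, and define
\begin{equation}\label{eq:race}
 S_q=S_q(\zeta)=\sum_{b\in B_q}|\zeta_b|^2,\qquad
 \pi_q=\Prob\Big(S_q=\max_{q'\in\Q}S_{q'}\Big).
\end{equation}

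\begin{theorem}[Asymptotic MSE]\label{th:mse}
Assume (A1)--(A3). There is $q_0=q_0(N)\in\Q$ such that
\begin{equation}\label{eq:pt}
 \omega_0=q_0w+O(N^{-2}),\qquad \mcrlb(\omega_0)=(1+o(1))\,q_0^2V\asymp N^{-3}.
\end{equation}
For every deterministic real sequence $\vartheta=\vartheta_N$,
\begin{equation}\label{eq:general}
 \E(\hat\omega-\vartheta)^2
 =(1+o(1))\Big(V+\sum_{q\in\Q}\pi_q(qw-\vartheta)^2\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:mse}
 \E(\hat\omega-\omega_0)^2
 =(1+o(1))\Big(\mcrlb(\omega_0)+w^2\sum_{q\in\Q}\pi_q(q-q_0)^2\Big).
\end{equation}
\end{theorem}
\begin{proof} See Appendix~\ref{app:mse}. \end{proof}

Taking $\vartheta=\nu_k/k$ in \eqref{eq:general} gives the MSE of $k\hat\omega$
as an estimate of $\nu_k$, for which \cite[Eq.~(11)]{EDJ19} states a lower
bound. To see which term of \eqref{eq:mse} dominates, let $M_q=[K]\setminus B_q$
be the set of partials that candidate $q$ leaves out, and let
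\[
 n_q=|M_q|,\qquad \Lambda_q=\sum_{k\in M_q}|\lambda_k|^2,\qquad
 \Lambda=\min_{q\in\Q\setminus\{1\}}\Lambda_q,
\]
with $\Lambda=\infty$ if $\Q=\{1\}$. We call $\Lambda$ the margin, and say that
the MCRLB is attained if $\E(\hat\omega-\omega_0)^2/\mcrlb(\omega_0)\to1$.

\begin{corollary}[Sharp threshold]\label{cor}
Under (A1)--(A3), the second term of \eqref{eq:mse} is of the exact order of
\[
 p_N=\sum_{q\in\Q\setminus\{1\}}(1+\Lambda_q)^{n_q-1}e^{-\Lambda_q/2}.
\]
Hence, the MCRLB is attained if and only if $N^3p_N\to0$. This holds if
$\liminf\Lambda/\log N>6$. If $\Lambda/\log N\to\ell<6$, the MSE exceeds the
MCRLB by the factor $N^{3-\ell/2+o(1)}$.
\end{corollary}
\begin{proof} See Appendix~\ref{app:mse}. \end{proof}

The excess cannot be removed without losing consistency for some waveform that
the MLE handles correctly.

\begin{definition}[MLE-consistency]
An estimator $\check\omega$ is MLE-consistent if
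$\check\omega-\omega_0(x')\to0$ in probability along every sequence of sample
sizes $N\to\infty$ and waveforms $x'\in\C^N$, observed as $y=x'+e$, along which
$\hat\omega-\omega_0(x')\to0$ in probability.
\end{definition}

\begin{theorem}[Large-error bound]\label{th:lower}
Assume (A1)--(A3) and $\Lambda=O(\log N)$. Then every MLE-consistent estimator
satisfies
\[
 \E(\check\omega-\omega_0)^2\ge\exp\big(-\Lambda/2-o(\log N)\big).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:lower}. \end{proof}

\begin{remark}
If $\limsup\Lambda/\log N<6$, this bound exceeds the MCRLB by a power of $N$,
and by Corollary~\ref{cor} the MLE attains it up to a factor $N^{o(1)}$. The
bound concerns estimators that do not rely on the true model. It makes no claim
about those that use the knowledge that $x$ consists of exactly $K$ sinusoids.
\end{remark}

\section{Results for the stiff string model}\label{sec:string}
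In this section, we evaluate the above for the model used in the simulations of
\cite{EDJ19}, namely $\nu_k=k\omega_*\sqrt{1+\beta k^2}$, with stiffness
$\beta=\beta_N\ge0$. The amplitudes $r_k$ and the nominal pitch
$\omega_*\in\Omega$ are fixed, and no $k\omega_*/j$ with $j,k\in[K]$ is an
endpoint of $\Omega$.

\begin{proposition}[Stiff string]\label{prop:string}
Assumptions (A1)--(A3) hold in each of the following cases. In (b) and (c), we
suppose that there is a single strongest partial, with index $m$, and then
$V\sim6\sigma^2/(m^2r_m^2N^3)$.
\begin{itemize}
\item[(a)] If $N\beta\omega_*K^3\le2$, the MCRLB is attained.
\item[(b)] Let $\beta\to0$ and $N\beta/\log N\to\infty$. Then, for $k\ne m$,
\begin{equation}\label{eq:lam}
 |\lambda_k|^2=(1+o(1))\,
 \frac{16\,r_k^2\sin^2v_k}{\sigma^2\omega_*^2k^2(m^2-k^2)^2\,N\beta^2}.
\end{equation}
If $\beta^2N\log N\to0$ and $\liminf\sin^2v_k>0$ for all $k\ne m$, the MCRLB is
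attained. If $\beta^2N\log N\to\infty$ and $m\omega_*/j\in\Omega$ for some
$j\in[K]\setminus\{m\}$, then $\E(\hat\omega-\omega_0)^2=N^{-o(1)}$.
\item[(c)] Let $\beta>0$ be fixed, outside a finite exceptional set, and such
that all $\nu_k/k\in\Omega$. Let $I=\{j\in[K]:\nu_m/j\in\Omega\}$. Then
$\hat\omega$ converges in law to a distribution on $\{\nu_m/j:j\in I\}$ whose
weights are positive and depend only on $K$ and $I$. If $I=\{m,j\}$ with
$j\neq m$, both weights are $1/2$ and
\[
 \E(\hat\omega-\omega_0)^2\to\tfrac12(\nu_m/m-\nu_m/j)^2.
\]
\end{itemize}
\end{proposition}
\begin{proof} See Appendix~\ref{app:string}. \end{proof}

There are thus two transitions. Around $\beta\asymp1/N$, the MCRLB passes from
the bound for a harmonic signal to the bound for the strongest partial alone.
Around $\beta\asymp(N\log N)^{-1/2}$, it ceases to be attained. The base
setting of \cite{EDJ19}, with $N=200$, $\beta=10^{-4}$, $K=10$, and
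$\omega_*=\pi/40$, satisfies the inequality in (a), in line with the agreement
reported there.

Case (c) quantifies the ambiguity noted in \cite{EJ20}. It also shows that the
convergence of the MLE to the pseudo-true pitch as $N\to\infty$, stated in
\cite{EDJ19,EJ20}, fails whenever $|I|\ge2$, however small the noise variance.
The MSE then exceeds the MCRLB by a factor of order $N^3$. If instead $\Omega$
is narrow enough that $\Q=\{1\}$, the MCRLB is attained in all three cases.

\appendices
\section{Proof of Theorem~\ref{th:finite}}\label{app:finite}
Let $D=\diag(i\tau_t)$ and $\Gamma=\diag(1,\dots,K)$. Then $\dot Z=DZ\Gamma$
and
\begin{equation}\label{eq:kernel}
 \ip{z(\nu)}{D^pz(\nu')}=s^{(p)}\big(N(\nu'-\nu)/2\big).
\end{equation}
For $p=0,1,2$, put
\[
 g_p=(D^pZ)^*x,\quad g_p^\circ=\big(a_ks^{(p)}(v_k)\big)_{k\in[K]},\quad
 G_p=(D^pZ)^*Z,\quad E_p=G_p-s^{(p)}(0)I .
\]

\begin{proof}[Proof of Theorem~\ref{th:finite}]
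Take $\omega=\omega_0$, $v_k=v_k(\omega_0)$, and $\eta=24/(N\omega_0)$. By
\eqref{eq:kernel} and Lemma~\ref{lem:off} below,
$\|g_p-g_p^\circ\|\le\eta\|a\|$. The same lemma with $\nu_k=k\omega_0$ gives
$\|E_p\|\le\eta$. The claims now follow from Lemma~\ref{lem:alg},
Proposition~\ref{prop:exact}, and $\dot J(\omega_0;x)=0$.
\end{proof}

The first lemma rests on the Hilbert inequality of Montgomery and Vaughan
\cite[Thm.~1]{MV74}, a standard tool for Gram matrices of sinusoids (see, e.g.,
\cite{AB19}). It states that if the real numbers $x_j$ are $\Delta$-separated
modulo $1$, then
$|\sum_{j\ne k}u_j\bar u_k/\sin\pi(x_j-x_k)|\le\Delta^{-1}\sum_j|u_j|^2$.

\begin{lemma}\label{lem:off}
Let $0<K\omega\le2\pi$ and $|\nu_k-k\omega|\le\omega/2$. For $p=0,1,2$, the
matrix with zero diagonal and off-diagonal entries
$\ip{z(\nu_k)}{D^pz(j\omega)}$ has norm at most $24/(N\omega)$. Moreover,
\begin{equation}\label{eq:decay}
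 |s^{(p)}(v)|\le\min\Big\{1,\frac{2}{N|\sin(v/N)|}\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $T$ have zero diagonal and entries $1/(2\sin(\theta_{jk}/2))$, where
$\theta_{jk}=\nu_k-j\omega$. Let $T_0$ be the same matrix for $\nu_k=k\omega$.
The distance from $(k-j)\omega$ to $2\pi\mathbb Z$ is at least $n\omega$, where
$n=\min\{|k-j|,K-|k-j|\}$. As $T_0$ is real and skew-symmetric, the Hilbert
inequality gives $\|T_0\|\le\pi/\omega$.

Since $u^2\cos u\le\sin^2u$ on $[0,\pi/2]$, the derivative of
$1/(2\sin(\theta/2))$ is at most $\operatorname{dist}(\theta,2\pi\mathbb Z)^{-2}$
in modulus. Hence $|(T-T_0)_{jk}|\le\omega^{-1}((n-\frac12)^{-1}-n^{-1})$. Each
$n\ge1$ occurs at most twice in any row or column, so all absolute row and
column sums of $T-T_0$ are at most $4\log2/\omega$. Thus
$\|T\|\le(\pi+4\log2)/\omega<6/\omega$.

Let $T(t)$ have entries $T_{jk}e^{i\theta_{jk}(t-N/2)}$. It is $T$ multiplied
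on both sides by diagonal unitary matrices, so $\|T(t)\|=\|T\|$. The matrix in
the statement equals
\[
 \frac1N\sum_{t=0}^{N-1}(-i\tau_t)^p\big(T(t+1)-T(t)\big).
\]
The sequence $\tau_t^p$, extended by zero, has total variation at most $4$.
Summation by parts gives the bound $4\|T\|/N$. The same summation for a single
entry, together with $|\tau_t|\le1$, gives \eqref{eq:decay}.
\end{proof}

\begin{lemma}\label{lem:alg}
Let $x\in\C^N$, $a\in\C^K\setminus\{0\}$, and $v_1,\dots,v_K\in\mathbb R$ be
arbitrary, and define $\rho$, $g_p^\circ$, $\Phi$, and $\Psi$ from $a$ and the
$v_k$ as above. Suppose that $\|E_p\|\le\eta$ and
$\|g_p-g_p^\circ\|\le\eta\|a\|$ for $p=0,1,2$, and that
$\varepsilon=\eta K\|a\|/\rho\le1/50$. Then
\[
 \big|\|\dot Px\|^2-\Phi\big|\le6\varepsilon\rho^2,\qquad
 \big|\tfrac12\ddot J+\Psi\big|\le9\varepsilon\rho^2,\qquad
 \Big|\tfrac12\dot J-\sum_kkr_k^2s(v_k)s'(v_k)\Big|\le\frac{4\varepsilon\rho^2}{K}.
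\]
\end{lemma}
\begin{proof}
Let $\alpha=G_0^{-1}g_0$, $\xi=x-Z\alpha$, $\chi=\Gamma\alpha$, and
\[
 f=\dot Z^*\xi=\Gamma(g_1-E_1\alpha),\qquad d=Z^*\dot Z\alpha=E_1^*\chi .
\]
As in variable projection \cite{GP73}, differentiating the normal equations
gives $G_0\dot\alpha=f-d$, and so $\dot Px=(I-P)\dot Z\alpha+ZG_0^{-1}f$. The
two terms are orthogonal, and $\|\dot Z\alpha\|^2=-\chi^*G_2\chi$. Therefore
\begin{equation}\label{eq:num}
 \|\dot Px\|^2=m_2\|\chi\|^2+f^*G_0^{-1}f-\chi^*E_2\chi-d^*G_0^{-1}d .
\end{equation}
Next, $\frac12\dot J=\re\ip{\xi}{\dot Z\alpha}=\re\alpha^*f$. Differentiating,
with $\dot\xi=-\dot Z\alpha-Z\dot\alpha$, gives
$\frac12\ddot J=\chi^*G_2\chi+(f-d)^*\dot\alpha+\re\chi^*\Gamma(g_2-G_2\alpha)$.
The terms in $m_2$ cancel, leaving
\begin{equation}\label{eq:den}
 \tfrac12\ddot J=\re\chi^*\Gamma g_2+(f-d)^*G_0^{-1}(f-d)
 +\chi^*E_2\chi-\re\chi^*\Gamma E_2\alpha .
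\end{equation}
With $\chi^\circ=\Gamma g_0^\circ$ and $f^\circ=\Gamma g_1^\circ$, we have
\begin{equation}\label{eq:lead}
 \Phi=m_2\|\chi^\circ\|^2+\|f^\circ\|^2,\qquad
 -\Psi=\re\chi^{\circ*}\Gamma g_2^\circ+\|f^\circ\|^2 .
\end{equation}
From $|s|\le1$, $|s'|^2\le m_2$, and $|s''|\le m_2<1/3$, we get
$\|\chi^\circ\|\le\rho$, $\|f^\circ\|\le0.578\rho$, and
$\|\Gamma g_2^\circ\|\le\rho/3$. As $\eta\le\varepsilon\le1/50$, we have
$\|G_0^{-1}-I\|\le1.03\varepsilon$ and
\[
 \|\alpha-g_0^\circ\|=\|G_0^{-1}(g_0-g_0^\circ-E_0g_0^\circ)\|\le2.05\eta\|a\|.
\]
It follows that $\|\alpha\|\le1.05\|a\|$, $\|\chi\|\le1.05\rho$,
$\|d\|\le1.05\varepsilon\rho$, and that $\|\chi-\chi^\circ\|$ and
$\|f-f^\circ\|$ are at most $2.05\varepsilon\rho$. In particular,
$\|f\|\le0.62\rho$ and $\|f-d\|\le0.64\rho$.

Now compare term by term with \eqref{eq:lead}. In units of $\varepsilon\rho^2$,
the four terms of \eqref{eq:num} contribute errors of at most $1.41$, $2.86$,
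$1.11$, and $0.03$. Those of \eqref{eq:den} contribute at most $1.74$, $4.22$,
$1.11$, and $1.11$. This proves the first two claims. The third follows from
\[
 |\alpha^*f-g_0^{\circ*}f^\circ|
 \le\|\chi\|\,\|g_1-g_1^\circ-E_1\alpha\|+\|\alpha-g_0^\circ\|\,\|f^\circ\|
 \le3.4\,\eta\|a\|\rho. \qedhere
\]
\end{proof}

\section{Proofs of Theorem~\ref{th:mse} and Corollary~\ref{cor}}\label{app:mse}
We begin with some consequences of the assumptions. By (A2), $H(w)\ge c$ for
large $N$. By \eqref{eq:decay}, this forces $\bar\nu_k=k\bar w$ for some $k$,
so $1\in\Q$. By (A1), every $q\bar w$ with $q\in\Q$ is interior to $\Omega$.
The points $b\bar w$, $b\in B$, are thus distinct and lie in $(0,2\pi)$.
Further, (A2) gives $\dot H(w)=0$ and $\Psi(w)\ge4c$. By Remark~\ref{rem:cs},
$\Phi(w)\asymp1$ and $V\asymp N^{-3}$. We also need three elementary facts.
\begin{itemize}
\item[(F1)] \emph{If $b\in B$ and $b\bar w=\bar\nu_l$, then $b=l$.} Write
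$b=j'k/j$ with $\bar\nu_k=k\bar w$. Then $\bar\nu_l/j'=\bar\nu_k/j$, and (A1)
applies.
\item[(F2)] \emph{If $q<q'$, some $b\notin[K]$ lies in exactly one of $B_q$ and
$B_{q'}$.} Take $b=q$ if $q<1$, and $b=Kq'$ otherwise.
\item[(F3)] \emph{$\pi_1$ is bounded away from zero.} The score $S_1$ is the
largest if $|\zeta_b|\ge1$ for $b\in[K]$ and $|\zeta_b|<1$ otherwise. The
probability of this event is bounded below uniformly in $\lambda$.
\end{itemize}
Let $\delta=\sqrt{\log N/N}$ and, for any $e\in\C^N$,
\[
 \gamma(e)=\frac1N+\max_{p\le2}\sup_\nu|\ip{e}{D^pz(\nu)}|,\qquad
 \mathsf n_b(e)=\frac{\sqrt N}{\sigma}\ip{e}{z(bw)},\quad b\in B .
\]
It suffices to prove each claim along a further subsequence of an arbitrary
subsequence. We may therefore assume that each $k\in[K]$ is either \emph{weak},
$|\lambda_k|^2=O(\log N)$, or \emph{strong}, $|\lambda_k|^2/\log N\to\infty$.
Call $q\in\Q$ \emph{live} if all $k\in M_q$ are weak. In particular, $q=1$ is
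live.

\begin{proof}[Proof of Theorem~\ref{th:mse}]
\emph{Step 1: the pseudo-true pitch.} Lemma~\ref{lem:loc} below, with $e=0$,
gives $\omega_0=q_0w+O(N^{-2})$ and $\Lambda_{q_0}=O(1/N)$. Put $a_b=0$ and
$v_b=0$ for $b\notin[K]$. By (F1) and \eqref{eq:decay}, at $\omega_0$ we have
$(g_p)_j=a_{jq_0}s^{(p)}(v_{jq_0})+O(1/N)$ and $E_p=O(1/N)$. Also,
$\sum_j|a_{jq_0}|^2\ge H(w)-\sigma^2\Lambda_{q_0}/N\ge c/2$. So
Lemma~\ref{lem:alg} applies with amplitudes $a_{jq_0}$, detunings $v_{jq_0}$,
and $\varepsilon=O(1/N)$. Up to $O(1/N)$, it shows that $q_0^2\|\dot Px\|^2$
and $-q_0^2\ddot J/2$ equal the sums \eqref{eq:Phi} and \eqref{eq:Psi} at $w$,
with the terms $k\in M_{q_0}$ omitted. For such $k$, $\lambda_k\to0$, so
$r_k/(1+|v_k|)\to0$ by (A3). By \eqref{eq:decay}, the omitted terms tend to
zero. Proposition~\ref{prop:exact} now gives \eqref{eq:pt}.

\emph{Step 2: a good event.} Each $\ip{e}{D^pz(\nu)}$ is circular Gaussian with
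variance at most $\sigma^2/N$. Its modulus thus exceeds $\sqrt6\sigma\delta$
with probability at most $N^{-6}$. The modulus is $2\pi$-periodic and
$(N\|e\|/2)$-Lipschitz in $\nu$, and $\|e\|\le2\sigma$ except with
exponentially small probability. A union bound over $N^2$ equispaced
frequencies shows that $\mathcal G=\{\gamma(e)\le3\sigma\delta\}$ has
probability $1-O(N^{-4})$. On $\mathcal G$, write
$\hat\omega=\hat q(w+2\hat u/N)$ as in Lemma~\ref{lem:loc}, so that
$\hat u=O(\delta)$.

\emph{Step 3: the local error.} Let $L=2\re\ip{e}{\dot P(w)x}$ and
$W=L/(N\Psi(w))$. By Lemma~\ref{lem:alg} at $w$, the variable $W$ is centered
Gaussian with variance $(1+O(1/N))V$. On $\mathcal G$,
\[
 \dot J(w;y)=\dot J(w;x)+L+\dot J(w;e)=L+O(\delta^2).
\]
Here, $\dot J(w;x)=O(1/N)$ by \eqref{eq:C2}, and $\dot J(w;e)=O(\delta^2)$
follows by differentiating $(Z^*e)^*G_0^{-1}Z^*e$. By \eqref{eq:C2}, we also
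have $L=O(\delta)$, and $\ddot J(w+2u/N;y)=-2\Psi(w)+O(\delta)$ for
$u=O(\delta)$. Since $\dot J(\hat\omega;y)=0$, it follows that, on $\mathcal G$,
\begin{equation}\label{eq:local}
 W=O(\delta/N),\qquad\text{and}\qquad
 \hat\omega=w+W+O(\delta^2/N)\ \text{ if }\hat q=1 .
\end{equation}

\emph{Step 4: the choice of candidate.} The circular Gaussian vector
$\mathsf n(e)$ has covariance $\Sigma=I+O(1/N)$. Hence
$\zeta=\lambda+\Sigma^{-1/2}\mathsf n(e)$ has the law used in \eqref{eq:race}.
Let $q^*$ maximize $S_q(\zeta)$. By (F2), it is almost surely unique, and
$\Prob(q^*=q)=\pi_q$. On $\mathcal G$, we have
$\|\zeta-\lambda-\mathsf n(e)\|=O(\sqrt{\log N}/N)$, so
Lemma~\ref{lem:loc}(ii) applies. Thus $\mathcal G\cap\{\hat q\ne q^*\}$ is
contained in the union, over $q\ne q'$, of the events
\[
 \mathcal T_{q,q'}=\Big\{\min(S_q,S_{q'})\ge\max_{q''}S_{q''}-\kappa_N\Big\}.
\]
These must be bounded relative to $1-\pi_1$, which may itself be very small. By
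(F2) and symmetry, we may assume that some $b\in B_q$ lies in neither $B_{q'}$
nor $[K]$. Then $|\zeta_b|^2$ is a standard exponential variable that enters
$S_q$, but not $S_{q'}$ or $S_1$. Condition on all other coordinates of
$\zeta$. The event $\mathcal T_{q,q'}$ implies $|S_q-S_{q'}|\le\kappa_N$ and
$S_q\ge S_1-\kappa_N$. These two conditions confine $|\zeta_b|^2$ to a
subinterval of $[0,\infty)$ of length at most $2\kappa_N$. If the interval is
non-empty, with left endpoint $t$, its probability is at most
$2\kappa_Ne^{-t}$. On the other hand, the event $|\zeta_b|^2>t+\kappa_N$ has
probability $e^{-t-\kappa_N}$ and implies $S_q>S_1$. Integrating,
$\Prob(\mathcal T_{q,q'})\le2\kappa_Ne^{\kappa_N}\Prob(S_q>S_1)$, and so
\begin{equation}\label{eq:couple}
 \Prob(\mathcal G\cap\{\hat q\ne q^*\})=o(1)\,(1-\pi_1).
\end{equation}

\emph{Step 5: the MSE.} Let $R=V+\sum_q\pi_q(qw-\vartheta)^2$. The sum is at
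least $\operatorname{Var}(q^*w)\ge w^2\pi_1\sum_q\pi_q(q-1)^2$. By (F3),
\[
 N^{-3}+(1-\pi_1)=O(R).
\]
Put $X=q^*w+W$. We claim that $\E(\hat\omega-X)^2=o(R)$. The complement of
$\mathcal G$ contributes $O(N^{-4})$, since $\hat\omega$ and $q^*w$ are bounded
and $\E W^4=O(N^{-6})$. On $\mathcal G$, there are three cases. The case
$\hat q\ne q^*$ contributes $o(1)(1-\pi_1)$ by \eqref{eq:couple}. By
\eqref{eq:local}, the case $\hat q=q^*=1$ contributes $O(\delta^4/N^2)$, and
the case $\hat q=q^*\ne1$ contributes $O(\delta^2/N^2)(1-\pi_1)$. This proves
the claim. As $\E W=0$,
\[
 \E(X-\vartheta)^2=\sum_q\pi_q(qw-\vartheta)^2+\E W^2+2w\,\E[(q^*-1)W].
\]
Splitting on $\mathcal G$, the last term is
$O(\delta/N)(1-\pi_1)+O(N^{-7/2})=o(R)$. The triangle inequality in $L^2$ now
gives \eqref{eq:general}.

Finally, take $\vartheta=q_0w$. Since $\omega_0-q_0w=O(N^{-2})=o(\sqrt R)$, we
get $\E(\hat\omega-\omega_0)^2=(1+o(1))R$. If $q_0=1$, then
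$V\sim\mcrlb(\omega_0)$. If $q_0\ne1$, then $R\asymp1$ by (F3), and both $V$
and $\mcrlb(\omega_0)$ are negligible. This gives \eqref{eq:mse}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $q\ne1$, the terms shared by $S_q$ and $S_1$ cancel. Thus
$\Prob(S_q>S_1)=\Prob(\|U'\|>\|U\|)$, where $U=(\zeta_k)_{k\in M_q}$ and $U'$
is an independent standard circular Gaussian vector of the same dimension
$n_q\ge1$. This is the classical error probability of square-law combining
\cite{Proakis}. Conditioning on $U$ and completing the square,
\[
 \Prob(S_q>S_1)=\E\Big[e^{-\|U\|^2}\sum_{j<n_q}\frac{\|U\|^{2j}}{j!}\Big]
 =2^{-n_q}e^{-\Lambda_q/2}\sum_{j<n_q}\frac{\E\|\tilde U\|^{2j}}{j!},
\]
where $\tilde U$ is circular Gaussian with mean $\E U/2$ and covariance $I/2$.
The last sum is of order $(1+\Lambda_q)^{n_q-1}$, so $1-\pi_1\asymp p_N$. If
$q_0=1$, the second term of \eqref{eq:mse} is of order $1-\pi_1$. If $q_0\ne1$,
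it is of order one by (F3), and so is $p_N$, since $\Lambda_{q_0}\to0$. The
remaining claims follow from $\mcrlb(\omega_0)\asymp N^{-3}$.
\end{proof}

\begin{lemma}\label{lem:loc}
Fix $C_0>0$. The following hold for large $N$, uniformly over all $e\in\C^N$
with $\gamma=\gamma(e)\le C_0\delta$. For $q\in\Q$, write
$J_q(u)=J(q(w+2u/N);x+e)$, and let $h(u)=H(w+2u/N)$. Then
\begin{equation}\label{eq:C2}
 J_1^{(p)}(u)=h^{(p)}(u)+O(\gamma),\qquad p=0,1,2,\quad|u|\le1 .
\end{equation}
\begin{itemize}
\item[(i)] Every maximizer of $J(\cdot\,;x+e)$ over $\Omega$ has the form
$\hat q(w+2\hat u/N)$, with $\hat q\in\Q$, $\hat u=O(\gamma)$, and
$\Lambda_{\hat q}=O(N\gamma^2)$. In particular, $\hat q$ is live.
\item[(ii)] There is a sequence $\kappa_N\to0$ such that
$S_{\hat q}(\zeta)\ge\max_qS_q(\zeta)-\kappa_N$ for every $\zeta$ with
$\|\zeta-\lambda-\mathsf n(e)\|\le N^{-1/2}$.
\end{itemize}
\end{lemma}
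\begin{proof}
Let $y=x+e$, $z_b(u)=z(b(w+2u/N))$, and $Y_b(u)=\ip{y}{z_b(u)}$. By (F1) and
\eqref{eq:decay}, for $b\in B$ and $|u|\le1$,
\begin{equation}\label{eq:Y}
 Y_b(u)=a_bs(v_b+bu)+\ip{e}{z_b(u)}+O(1/N),
\end{equation}
where $a_b=0$ for $b\notin[K]$, and the Gram matrix of the $z_b(u)$ is
$I+O(1/N)$. In both statements, the first two derivatives of the remainder are
also $O(1/N)$. Since $J_1=Y_{[K]}^*G_0^{-1}Y_{[K]}$, this gives \eqref{eq:C2}.

Next, let $M_q'=B_q\setminus[K]$, and let $\Pi$ project onto the span of the
$z_b(u)$ with $b\in B_q\cap[K]$. Then $J_q(u)-\|\Pi y\|^2$ is the squared norm
of the projection of $y$ onto the span of the vectors $(I-\Pi)z_b(u)$,
$b\in M_q'$. These vectors have Gram matrix $I+O(1/N)$. As all $Y_b$ are
bounded, their inner products with $y$ are $Y_b(u)+O(1/N)$. The same holds for
$J_1$, with $M_q$ in place of $M_q'$. Hence
\begin{equation}\label{eq:diff}
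 J_q(u)-J_1(u)=\big(\|Y_{M_q'}(u)\|+O(1/N)\big)^2
              -\big(\|Y_{M_q}(u)\|+O(1/N)\big)^2 .
\end{equation}

(i) We first show that the maximizer has the stated form with $\hat u=o(1)$.
Take any sequence of admissible $e$ and corresponding maximizers $\omega_N$,
and pass to a subsequence along which $\omega_N\to\omega_\infty$. Let
$\mathcal P$ be the set of pairs $(j,k)\in[K]^2$ with
$j\omega_\infty=\bar\nu_k$. By (A1), all these pairs have the same ratio
$q=k/j$. By \eqref{eq:C2} and \eqref{eq:decay},
\[
 H(w)-o(1)\le J(\omega_N;y)
 =\sum_{(j,k)\in\mathcal P}r_k^2\,s\big(N(j\omega_N-\nu_k)/2\big)^2+o(1).
\]
So $\mathcal P$ is non-empty, and the right-hand side is at most
$H(\omega_N/q)+o(1)$. For $(j,k)\in\mathcal P$, the point $\omega_N/q$ tends to
$\bar\nu_k/k$, which is interior to $\Omega$. Then (A2) gives
$N(\omega_N/q-w)\to0$. In particular, $\bar\nu_k=k\bar w$ and $q\in\Q$. Since
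the sequence was arbitrary, $\hat u=o(1)$ uniformly.

Now $h'(0)=0$, $h''(0)\le-8c$, and $h'''$ is bounded. So \eqref{eq:C2} gives
$J_1(\hat u)\le J_1(0)+O(\gamma)|\hat u|-2c\hat u^2$. By \eqref{eq:Y},
$Y_{M_{\hat q}'}(\hat u)=O(\gamma)$. Inserting both into \eqref{eq:diff}, and
using $J_{\hat q}(\hat u)\ge J_1(0)$, we get
\[
 2c\hat u^2+\big(\|Y_{M_{\hat q}}(\hat u)\|+O(1/N)\big)^2
 \le O(\gamma)|\hat u|+O(\gamma^2).
\]
Thus $\hat u=O(\gamma)$ and $Y_{M_{\hat q}}(\hat u)=O(\gamma)$. By
\eqref{eq:Y}, $a_ks(v_k)=O(\gamma)$ for $k\in M_{\hat q}$, which is the bound
on $\Lambda_{\hat q}$.

(ii) If $k$ is weak, then $r_k/(1+|v_k|)=o(1/\log N)$ by (A3). As $v_k/N$ stays
in a compact subset of $(-\pi,\pi)$, \eqref{eq:decay} gives
\[
 \sqrt N\,r_k|s(v_k+k\hat u)-s(v_k)|
 =O\Big(\frac{\sqrt N\delta\,r_k}{1+|v_k|}\Big)=o\big((\log N)^{-1/2}\big).
\]
Also, $\sqrt N\ip{e}{z_b(\hat u)-z_b(0)}=O(\sqrt N\delta^2)$. So if $b$ is weak
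or $b\notin[K]$, then \eqref{eq:Y} gives
$\sqrt NY_b(\hat u)/\sigma=\zeta_b+o((\log N)^{-1/2})$, and
$\zeta_b=O(\sqrt{\log N})$. By \eqref{eq:diff}, every live $q$ satisfies
\[
 \frac N{\sigma^2}\big(J_q(\hat u)-J_1(\hat u)\big)=S_q(\zeta)-S_1(\zeta)+o(1).
\]
Since $\hat q$ is live and $J_{\hat q}(\hat u)\ge J_q(\hat u)$, we get
$S_{\hat q}\ge S_q-o(1)$ for all live $q$. If $q$ is not live, then $M_q$
contains a strong index, and $S_q<S_1$ for large $N$.
\end{proof}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
We use the change of measure of Bahadur \cite{Bahadur60}. The task is to find a
waveform close to $x$ whose pseudo-true pitch lies at another candidate, and
for which the MLE is consistent.

\begin{proof}
Fix $\epsilon\in(0,1)$. It suffices to show that every subsequence has a
further subsequence along which the MSE is at least
$e^{-\Lambda/2}N^{-C\epsilon}$, with $C$ independent of $\epsilon$. We may thus
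assume that each $k$ is weak or strong, that $\lambda_k/\sqrt{\log N}$
converges for weak $k$, and that $q_0$ and a minimizer $q\ne1$ of $\Lambda_q$
do not depend on $N$. Both $q$ and $q_0$ are live.

Define $t\in\C^B$ as follows, with all unspecified entries zero. If $q_0=1$,
let $t_k=-\lambda_k/2$ for $k\in M_q$, and let
$t_b=\sqrt\Lambda/2+\epsilon\sqrt{\log N}$ for one $b\in B_q\setminus[K]$. Then
$S_q-S_1\ge\epsilon^2\log N$ at $\zeta=\lambda+t$. If $q_0\ne1$, let
$t_k=\epsilon\sqrt{\log N}$ for one $k\in M_{q_0}$. As $\Lambda_{q_0}\to0$, we
then have $S_1-S_{q_0}=(\epsilon^2+o(1))\log N$ at $\zeta=\lambda+t$.

Now add $\epsilon_b\sqrt{\log N}$ to $t_b$, for each $b\in B\setminus[K]$. For
distinct live $q'$ and $q''$, the limit of $(S_{q'}-S_{q''})/\log N$ at
$\lambda+t$ is a polynomial in the real numbers $\epsilon_b$, and it is
non-zero by (F2). Choose the $\epsilon_b$ small and outside the zero sets of
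these polynomials. Then one live $q'\ne q_0$ has a score exceeding all other
live scores by a positive multiple of $\log N$, and
\[
 \|t\|\le\sqrt{\Lambda/2}+2\epsilon\sqrt{\log N}.
\]

Let $e'=\sigma N^{-1/2}\sum_bt_bz(bw)$ and $x'=x+e'$. Then
$\gamma(e')=O(\delta)$ and $\mathsf n(e')=t+O(\sqrt{\log N}/N)$.
Lemma~\ref{lem:loc}, applied to $e'$, shows that $\omega_0(x')\to q'\bar w$.
Adding the noise $e$ changes the differences between live scores by
$O(\sqrt{\log N})$ in probability. The lemma, applied to $e'+e$, therefore
shows that $\hat\omega\to q'\bar w$ in probability under the law $\Prob'$ of
$x'+e$. By MLE-consistency, the same holds for $\check\omega$. Hence the event
$\mathcal A=\{|\check\omega-\omega_0(x)|\ge|q'-q_0|\bar w/2\}$ satisfies
$\Prob'(\mathcal A)\to1$.

Under $\Prob'$, the variable $\log(d\Prob'/d\Prob)$ has mean $\mu^2$ and
variance $2\mu^2$, where
\[
 \mu^2=N\|e'\|^2/\sigma^2=(1+O(1/N))\|t\|^2\le\Lambda/2+O(\epsilon\log N).
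\]
By Chebyshev's inequality, it exceeds $\mu^2+3\mu$ with probability at most
$2/9$. Therefore $\Prob(\mathcal A)\ge(7/9-o(1))e^{-\mu^2-3\mu}$. The MSE under
$\Prob$ is at least a constant times $\Prob(\mathcal A)$, and
$\mu=O(\sqrt{\log N})$, which completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:string}}\label{app:string}
\begin{proof}
If $\beta\to0$, then $\bar\nu_k=k\omega_*$ and (A1) holds. For fixed $\beta$
and $k\ne l$, the equation $(\nu_k/j)^2=(\nu_l/j')^2$ is affine in $\beta$. It
is not an identity, as that would require both $k/j=l/j'$ and $k^2/j=l^2/j'$.
Also, each $\nu_k$ is strictly increasing in $\beta$. So (A1) holds in case (c)
for all but finitely many $\beta$. Below, we use \eqref{eq:decay} and the fact
that $s(v)\to\sinc v=\sin(v)/v$ locally uniformly, with all derivatives.

(a) The points $\nu_k/k$ span an interval $\mathcal I$ of length at most
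$\omega_*\beta K^2/2\le1/(NK)$, on which $|v_k(\omega)|\le1/2$. Enlarge
$\mathcal I$ by $1/(2NK)$ on each side, so that $|v_k(\omega)|\le3/4$. The
function $s(v)^2$ is the average of $\cos(v(\tau_t-\tau_{t'}))$ over $t$ and
$t'$, so $(s^2)''\le-2m_2\cos(3/2)<0$ for $|v|\le3/4$. Thus $\ddot H$ is
bounded above by a negative constant on the enlarged interval, and the maximum
over that interval is attained in $\mathcal I$. Outside the enlarged interval,
each $|v_k(\omega)|$ exceeds its value at the nearest endpoint of $\mathcal I$
by at least $1/(4K)$. Since $\sinc^2$ decreases strictly on $[0,\pi]$ and is at
most $\pi^{-2}$ beyond, $H$ is smaller there by a positive constant. This gives
(A2). Finally, $|\lambda_k|^2\asymp N$ for all $k$, which gives (A3) and
$N^3p_N\to0$.

In cases (b) and (c), $N|\nu_k/k-\nu_l/l|/\log N\to\infty$ for $k\ne l$.
Uniformly in $\omega$, all terms of $H$ but at most one are therefore $o(1)$.
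Moreover, $H(\nu_m/m+2u/N)\to r_m^2\sinc^2(mu)$ locally uniformly, with two
derivatives. As $r_m>r_k$ for $k\ne m$, this gives (A2), with
$w=\nu_m/m+o(1/N)$. Then $|\lambda_m|^2\asymp N$ and $|v_k|/\log N\to\infty$
for $k\ne m$, which gives (A3). Both $\Phi(w)$ and $\Psi(w)$ tend to
$m^2r_m^2/3$, which gives the expression for $V$.

(b) For $k\ne m$, we have $v_k\sim N\omega_*\beta k(m^2-k^2)/4$ and
$v_k/N\to0$, which gives \eqref{eq:lam}. Under the first set of conditions,
$|\lambda_k|^2/\log N\to\infty$ for all $k$, so $\Lambda/\log N\to\infty$.
Under the second, $q=m/j$ belongs to $\Q\setminus\{1\}$ and $m\notin M_q$, so
$\Lambda=o(\log N)$. Corollary~\ref{cor} gives both claims.

(c) Here $\Q=\{m/j:j\in I\}$. Every $B_q$ contains $m$, so $\zeta_m$ cancels in
\eqref{eq:race}, and $\lambda_k\to0$ for $k\ne m$. Let $\mathcal E_r$ be
independent standard exponential variables, indexed by the positive rationals.
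Then $\pi_{m/j}$ tends to the probability that $j$ maximizes
$\sum_{l\in[K]\setminus\{j\}}\mathcal E_{l/j}$ over $I$. This probability
depends only on $K$, $I$, and $j$. It is positive by the argument for (F3), and
equals $1/2$ by symmetry if $|I|=2$. The convergence in law follows from
Lemma~\ref{lem:loc} and \eqref{eq:couple}, and the limit of the MSE follows
from \eqref{eq:mse}.
\end{proof}

\end{document}
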